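# When Are Products of Product Programs Sharp?

Claude

*Autonomous unpublished manuscript*

## Abstract

A coupling proof in the logic ×pRHL builds a *product program*, which runs two copies of a process with correlated samples. The probability that the copies disagree bounds the total variation distance, but this bound can have the wrong exponential rate for every derivation. Since the product is itself a program, the logic can be applied to it again. We ask what these *iterated products* can prove when the copies from the two starting states are compared as multisets.

We consider finite ergodic Markov chains with rational transition probabilities, implemented with one uniform sample per step. First, if the chain is reversible, then for each pair of starting states a single iterated product gives the *exact* total variation distance at every time. Second, we treat the larger class of *chainable* chains, which also contains the lazy chains. Boundedly many copies can prove the true convergence rate λ > 0 if and only if the argument of every eigenvalue of modulus λ is a rational multiple of π. The negative direction allows the asynchronous loop rule. In particular, the rate of the Dynkin process can be approached, but never attained with boundedly many copies. The number of copies in our constructions depends on the chain and can be very large.

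## 1 Introduction

The coupling method proves that a Markov chain forgets its starting state by making two runs agree. Barthe, Grégoire, Hsu and Strub [4] turned such arguments into programs. A derivation in their logic ×pRHL takes two programs and returns a product that simulates both. An analysis of the product then bounds the distance between the two output distributions.

A product must correlate each sample without seeing later ones, and this has a price. Couplings that attain the total variation distance at all times always exist [12], but they generally look ahead. Couplings that do not look ahead may miss even the exponential rate of convergence [9].

Barthe et al. observe that a product can be passed to other verification tools. One such tool is ×pRHL itself. *What is gained by taking products of products?*

Suppose that one run of a product ends in the disagreement $(a,b)$, and another ends in $(b,a)$. Both runs fail, but their errors cancel: each side has produced the multiset $\{a,b\}$. A product of products can arrange for such cancellations. With $k$ copies on each side, we can bound the distance by comparing the two empirical distributions.

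For a fixed number of steps $T$, this bound tends to the truth as $k\to\infty$, even for independent copies. The real question is whether a *fixed* $k$ works for all $T$. An empirical distribution has resolution $1/k$, while the distance to be measured is exponentially small in $T$.

**Summary of contributions.** All our chains are finite and ergodic, with one uniform sample per step. We add no proof rules to ×pRHL.

- For every reversible chain and pair of starting states, we construct an iterated product whose bound equals the total variation distance for all $T$ (Theorem 4).
- We show that an eigenvalue of irrational angle limits all products with boundedly many copies, however they are scheduled (Theorem 5). For chainable chains, this determines exactly when the true rate is provable (Corollary 6).
- We give reversible chains on $q^2$ states, for each odd prime $q$, where $q$ copies per side are exact, at least $(q-1)/2$ are needed, and every ordinary product has the wrong rate (§6).
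- We show that the true rate of the Dynkin process is the infimum of the provable rates, and that it is not attained (§7).

## 2 Preliminaries

### 2.1 Markov Chains

Fix a finite set $\Omega$, a sample space $U=\mathbb Z_q$ with $q\ge2$, and a function $f:\Omega\times U\to\Omega$. We study the following program.

```
x ← s; i ← 0;
while i < T do
    u ←$ U; x ← f(x,u); i ← i + 1
```

Its transition matrix is $P(z,z')=\Pr_u[f(z,u)=z']$. Every rational stochastic matrix arises in this way. We assume throughout that $P$ is *ergodic*, i.e., irreducible and aperiodic. Distributions are row vectors, and $\delta_s$ is the point mass at $s$. For starting states $s\ne s'$, let
$$\nu_0=\delta_s-\delta_{s'},\qquad \Delta_T(s,s')=\tfrac12\|\nu_0P^T\|_1 .$$

Let $\lambda<1$ be the largest modulus of an eigenvalue other than $1$. This is the spectral radius of $P$ on row vectors of sum zero. If $P\varphi=\mu\varphi$ and $\max|\varphi|=1$, then $\nu_0P^T\varphi=\mu^T(\varphi(s)-\varphi(s'))$. Hence
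$$\limsup_T\Delta_T^{1/T}\le\lambda,\qquad 2\Delta_T(s,s')\ge|\mu|^T|\varphi(s)-\varphi(s')|. \tag{1}$$

A complex number has *rational angle* if some positive integer power of it is a nonnegative real, and *irrational angle* otherwise. Let $\lambda_{\rm irr}$ be the largest modulus of an eigenvalue of irrational angle, or $0$ if there is none. Reversible chains have real spectrum, so they have $\lambda_{\rm irr}=0$.

Link two states if they have a common predecessor. The chain is *chainable* if the resulting graph is connected. This holds if $P(z,z)>0$ for all $z$, since every transition is then a link. It also holds if $P$ is reversible, since the links are then the transitions of the irreducible matrix $P^2$.

### 2.2 The Logic

Judgments of ×pRHL have the form $\{\Phi\}\ c_1\sim c_2\ \{\Psi\}\leadsto c$. The two sides use disjoint sets of variables, and $T$ is a shared constant. By soundness [4, §3.3], running $c$ from a memory satisfying $\Phi$ couples the outputs of $c_1$ and $c_2$, with support in $\Psi$. We recall the rules [4, §3.2].

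- [Rand] replaces two samplings by one sampling from a coupling, which may depend on the memory.
- [Assg] executes two assignments, [Seq] composes products, and [Case] chooses between products with a test.
- [Conseq] changes only assertions, and [False] handles an unsatisfiable precondition.
- [Struct] rewrites programs. It adds or removes commands that do nothing, resolves known guards, and unrolls loops.
- [While] builds a loop that runs until both original guards are false. Each iteration runs a product of up to $k_1$ left and $k_2$ right iterations, or one enabled iteration of one side.

The lockstep loop rule [While-S] and the one-sided assignment rules are derivable. Products sample tuples, so we let [Rand] treat a tuple of variables as one variable. Distribution expressions denote proper distributions, and include finite case distinctions between rational distributions.

### 2.3 Positive Sequences

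A sequence is *$\mathbb Q_+$-rational* if it has the form $t\mapsto\alpha Q^t\beta$, where the row $\alpha$, the matrix $Q$ and the column $\beta$ have nonnegative rational entries. A linear recurrence sequence has a *dominating root* if its generating function has a unique pole of smallest modulus.

**Theorem 1** (Soittola [16]; see also [8]). *Let $a$ be a nonnegative linear recurrence sequence over $\mathbb Q$. Suppose that for some $p\ge1$, each subsequence $m\mapsto a(pm+j)$ is eventually zero or has a dominating root. Then $a$ is $\mathbb Q_+$-rational.*

## 3 Iterated Products

### 3.1 Convergence from Multisets

**Definition 2.** A *copy* is the program of §2.1 with renamed variables and a constant starting state. Every copy is an *iterated product*. If $c_1,c_2$ are iterated products on disjoint variables and $\{\top\}\ c_1\sim c_2\ \{\top\}\leadsto c$ is derivable, then $c$ is an iterated product, containing the copies of both.

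A product has *width* $k$ for $(s,s')$ if we designate $k$ *left* copies started at $s$ and $k$ *right* copies started at $s'$. Any other copies are *auxiliary*.

Run such a product from an arbitrary fixed memory. Let $N(z)$ and $N'(z)$ count the left and right copies that end at $z$. The *bound* of the product is
$$\mathsf B_T(c)=\mathbb E[D],\qquad D=\frac1{2k}\|N-N'\|_1 .$$

**Proposition 3.** *Every iterated product satisfies $\Delta_T(s,s')\le\mathsf B_T(c)$.*

*Proof.* By soundness, each copy has its original output distribution. So $\mathbb E[N-N']=k\nu_0P^T$, and the claim follows by convexity of the norm. ∎

For $k=1$, the bound is the probability of disagreement, as in [4, §3.4]. For larger $k$, it is the probability of disagreement of a uniformly chosen pair, after the copies have been matched optimally at the *end* of the run.

### 3.2 Main Results

**Theorem 4.** *Let $P$ be chainable and let $s\neq s'$.*

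1. *If $\lambda_{\rm irr}=0$, there is an iterated product $c$ with $\mathsf B_T(c)=\Delta_T(s,s')$ for all $T$. In particular, this holds for every reversible $P$.*
2. *For every $\rho>\lambda_{\rm irr}$, there is an iterated product $c$ with $\mathsf B_T(c)\le\Delta_T(s,s')+\rho^T$ for all $T$.*

*These products run in lockstep, and mention $T$ only in the loop guard.*

**Theorem 5.** *Let $P\varphi=\mu\varphi$, where $\mu$ has irrational angle and $\varphi(s)\ne\varphi(s')$. For every $k$ there are $\kappa>0$ and $\rho>|\mu|$ such that*
$$\mathsf B_T(c)\ge\kappa\rho^T$$
*for all $T$ and all iterated products $c$ of width at most $k$. The product may depend on $T$, use every rule, and have any number of auxiliary copies.*

**Corollary 6.** *Let $P$ be chainable with $\lambda>0$. The following are equivalent.*

1. *Every eigenvalue of modulus $\lambda$ has rational angle.*
2. *There are iterated products $c_{s,s'}$ with $\max_{s,s'}\mathsf B_T(c_{s,s'})\big/\max_{s,s'}\Delta_T(s,s')\to1$.*
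3. *For all $s\ne s'$, there are iterated products $c_T$ of bounded width with $\limsup_T\mathsf B_T(c_T)^{1/T}\le\lambda$.*

*Proof.* Eigenvectors for eigenvalues other than $1$ are not constant, so (1) bounds $\max\Delta_T$ below by a positive multiple of $\lambda^T$. The first item therefore implies the second, by Theorem 4 with $\lambda_{\rm irr}<\rho<\lambda$. The second implies the third by (1). The third implies the first by Theorem 5. ∎

The next two lemmas contain all of our reasoning about derivations.

### 3.3 Building Products

Each subproduct must be a program in its own right, so it cannot read copies that are added later. We first show that auxiliary copies remove this restriction.

An *ensemble* is a finite Markov chain $(Z_t)$ with a fixed initial state and rational transition probabilities, together with functions $u^1,\dots,u^{2k}$ from its states to $U$. We require each $u^j(Z_{t+1})$ to be uniform given $Z_t$. The ensemble drives $2k$ runs
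$$X^j_{t+1}=f(X^j_t,u^j(Z_{t+1})),$$
of which $k$ start at $s$ and $k$ start at $s'$.

**Lemma 7.** *For every ensemble there is a lockstep iterated product of width $k$, mentioning $T$ only in its guard, whose designated outputs are distributed as $(X^1_T,\dots,X^{2k}_T)$.*

*Proof.* Call a program *regular* if it consists of assignments followed by a loop counting from $0$ to $T$, whose body is one sampling followed by assignments. Take two regular programs and an expression that couples their samplings in every memory. Then [While-S] with invariant $i_1=i_2$, [Rand], [Seq], [Struct] and the assignment rules derive a regular product with that sampling. So it suffices to specify the couplings.

Discard unreachable states of the ensemble, and encode the rest as elements of $U^m$ for some $m$. Build two products, each of $m$ independent auxiliary copies. Their samples $\bar u,\bar v$ are uniform on $U^m$.

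Next, take the product of these two programs, storing the ensemble state in the *difference* of their samples. Let $Z$ be the current value of $\bar v-\bar u$, or the initial state if $i=0$ or this value is not a code. Draw a successor $Z'$ of $Z$, draw the new $\bar u$ uniformly and independently, and set $\bar v=\bar u+Z'$. Both marginals are uniform in every memory, as [Rand] requires.

Finally, add the designated copies one at a time. Copy $j$ receives the sample $u^j(\bar v-\bar u)$, computed from the new values of $\bar u,\bar v$. This sample is uniform in every memory, by the definition of an ensemble. ∎

### 3.4 Analyzing Products

Call a sampling *trivial* if its distribution is a point mass. The *sampling tree* of a program, from a given memory, has a node for each possible finite sequence of outcomes of nontrivial samplings. Edges carry their probabilities. A leaf carries the final memory, or is marked divergent.

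A tree *interleaves* trees $\mathcal T_1,\dots,\mathcal T_n$ if each node $v$ has projections $v_j\in\mathcal T_j$ with the following properties.

- The root projects to the roots.
- At an inner node $v$, each $j$ either *waits* or *advances*, and some $j$ advances. If $j$ waits, all children of $v$ project to $v_j$. If $j$ advances, the projection of a random child of $v$ is distributed as a random child of $v_j$.
- A leaf with a final memory projects to leaves carrying the corresponding parts of that memory.

**Lemma 8.** *The sampling tree of an iterated product interleaves those of its copies. It has bounded depth and no divergent leaves.*

*Proof.* We show by induction on derivations that, from any memory satisfying the precondition, the tree of the product interleaves the trees of the two sides, and its final memories satisfy the postcondition. We ignore the fresh counters introduced by [While].

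The rules [Assg], [Case], [Conseq] and [False] are immediate. In [Rand], a side advances exactly when its sampling is nontrivial. A coupling of two point masses is a point mass, so some side advances at every inner node. Each equivalence used by [Struct] preserves sampling trees. For [Seq], attach the trees for the second premise at the terminating leaves for the first.

For [While], attach the trees for successive iterations in the same way. The invariant lets us apply the induction hypothesis each time. On each side, an iteration executes an initial segment, possibly empty, of the remaining run of that side's loop. Every node is reached after finitely many iterations, and both original guards are false when the product exits. This completes the induction.

Interleavings compose. The copies have trees of bounded depth, and every step advances a copy, so the depth is bounded. By soundness the product terminates almost surely, which excludes divergent leaves. ∎

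## 4 Constructing Sharp Products

We prove Theorem 4 in two steps. First, we replace the shrinking vector $\nu_0P^t$ by a random vector with the same mean and only finitely many possible values. Second, we make the copies follow this vector exactly.

**Definition 9.** A *finite representation* is a finite Markov chain $(A_t)$ with a fixed initial state and rational transition probabilities, together with vectors $w(a)\in\mathbb Q^\Omega$ of sum zero, such that
$$w(A_0)=\nu_0,\qquad \mathbb E[w(A_{t+1})\mid A_t]=w(A_t)P .$$
Its *cost* at time $t$ is $\frac12\mathbb E\|w(A_t)\|_1$.

### 4.1 Finding a Representation

**Lemma 10.** *Suppose that $(\nu_0P^t)(z)=a_z(t)-b_z(t)$ for all $z,t$, where the sequences $a_z,b_z$ are $\mathbb Q_+$-rational and tend to zero. Then there is a finite representation of cost at most $\frac12\sum_z(a_z(t)+b_z(t))$.*

*Proof.* Taking a block sum of matrices, write $a_z(t)=\alpha Q^t\beta_z^+$ and $b_z(t)=\alpha Q^t\beta_z^-$ with common $\alpha,Q$. Delete each index that lies on no path of $Q$ from the support of $\alpha$ to the support of some $\beta_z^\pm$. This leaves the sequences unchanged. Each entry of $Q^t$ is now bounded by a constant times a shift of one of the sequences, so $Q^t\to0$. Thus $\ell=(I-Q)^{-1}\mathbf 1$ is a strictly positive rational column with $Q\ell\le\ell$.

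Let $H$ be the real span of the rows $\alpha Q^t$. The set
$$\{h\in H: h\ge0,\ h\ell\le\alpha\ell\}$$
is a rational polytope, mapped into itself by $h\mapsto hQ$. Take its vertices, together with $\alpha$, as states. For each state $h$, write $hQ$ as a rational convex combination of states. This defines a chain with $A_0=\alpha$ and $\mathbb E[A_{t+1}\mid A_t]=A_tQ$.

Let $W$ have columns $\beta_z^+-\beta_z^-$, and put $w(h)=hW$. Since $\alpha Q^tW=\nu_0P^t$ for all $t$, every $h\in H$ satisfies $hQW=hWP$, and $hW$ has sum zero. So we have a finite representation. Finally, $A_t\ge0$ gives
$$\mathbb E|w(A_t)(z)|\le\mathbb E[A_t](\beta_z^++\beta_z^-)=a_z(t)+b_z(t).\qquad∎$$

**Lemma 11.** *For every $\rho>\lambda_{\rm irr}$, there is a finite representation of cost at most $\Delta_t(s,s')+\rho^t$. If $\lambda_{\rm irr}=0$, there is one of cost at most $\Delta_t(s,s')$.*

*Proof.* Decreasing $\rho$, we may assume that it is rational and less than $1$. Choose $p$ so that $\mu^p\ge0$ for all eigenvalues $\mu$ of rational angle. Fix $z$ and a residue $j$ modulo $p$, and write $g(t)=(\nu_0P^t)(z)$. For large $m$,
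$$g(pm+j)=\sum_\xi g_\xi(m)\,\xi^m .$$
Here the $g_\xi$ are nonzero polynomials, and the $\xi$ are distinct $p$-th powers of eigenvalues with $0<|\xi|<1$. We define $a_z,b_z$ on this residue class by cases.

Suppose that the sum is empty, or that every $\xi$ of largest modulus is a positive real. Then the subsequence is eventually zero, or it has a dominating root and an eventually constant sign. Take the positive and negative parts $a_z=g^+$ and $b_z=g^-$. Each eventually equals $0$ or $\pm g$, and $a_z+b_z=|g|$.

Otherwise, some $\xi$ of largest modulus comes from an eigenvalue of irrational angle. Then $g(t)=o(\rho^t)$ on this class. Choose $t_1$ such that $|g(t)|\le\rho^t/|\Omega|$ for all $t\ge t_1$ in the class. Set $b_z(t)=g^-(t)$ before $t_1$, set $b_z(t)=\rho^t/|\Omega|$ from $t_1$ on, and let $a_z=g+b_z$. Both subsequences are nonnegative with dominating root $\rho^p$, and $a_z+b_z\le|g|+2\rho^t/|\Omega|$.

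By Theorem 1, the resulting sequences are $\mathbb Q_+$-rational, so Lemma 10 applies. If $\lambda_{\rm irr}=0$, the second case never occurs. ∎

### 4.2 Following a Representation

The idea is to keep many copies at every state. A small change in the difference between the two sides can then be made by redirecting a few left copies. These changes have mean zero, so each copy still sees uniform samples.

**Lemma 12.** *Let $P$ be chainable. For every finite representation, there is an ensemble whose counts satisfy $\frac1k\mathbb E\|N_t-N'_t\|_1\le\mathbb E\|w(A_t)\|_1$ for all $t$.*

*Proof.* A *table* is a function $F$ on $\Omega\times U$. Its *row sums* are $\sum_uF(z,u)$, and its *image* is $\sum_{z,u}F(z,u)\delta_{f(z,u)}$. By chainability, the vectors $\delta_{f(z,u)}-\delta_{f(z,u')}$ span the vectors of sum zero. Hence there is a rational linear map $\Lambda$ sending each vector $v$ of sum zero to a table with zero row sums and image $v$.

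*The target.* For a delay $t_0$, define
$$\nu_t=\nu_0P^t\quad(t\le t_0),\qquad \nu_t=w(A_{t-t_0})P^{t_0}\quad(t\ge t_0).$$
Each $\nu_t$ is a conditional expectation of $w(A_t)$, so $\mathbb E\|\nu_t\|_1\le\mathbb E\|w(A_t)\|_1$. It suffices to maintain $N_t-N'_t=k\nu_t$. Consider the table
$$\Theta_t(z,u)=\nu_t(z)/q+\Lambda(\nu_{t+1}-\nu_tP)(z,u).$$
It has row sums $\nu_t$ and image $\nu_{t+1}$. Its mean, given the delayed chain up to time $t$, is $\nu_t(z)/q$.

Let $\pi_*>0$ be the least stationary probability. There are finitely many vectors $w(a)$, and each $w(a)P^{t_0}$ tends to zero as $t_0$ grows. So we can fix $t_0$ such that, entrywise and surely for all $t\ge t_0$,
$$|\Theta_t|\le\frac{\pi_*}{4q},\qquad \delta_{s'}P^t\ge\frac{\pi_*}2 .$$
Over all $t$, the tables $\Theta_t$ take finitely many rational values. Let $k$ be a large multiple of $q^{t_0}$ that makes every $k\Theta_t$ integral.

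*The right copies.* Choose an integer table $F'_t$ with row sums $N'_t$ by rounding each $N'_t(z)/q$ up or down. In each row, the entries rounded up form a uniformly random set of the required size, chosen independently of $(A_t)$. Then $F'_t(z,u)$ has conditional mean $N'_t(z)/q$. Let $N'_{t+1}$ be the image of $F'_t$.

The error $e_t=N'_{t+1}-N'_tP$ has sum zero and norm at most $q|\Omega|$. Powers of $P$ decay geometrically on such vectors, so
$$\|N'_t-k\delta_{s'}P^t\|_1=\Big\|\sum_{j<t}e_jP^{t-1-j}\Big\|_1\le C$$
for a constant $C$ independent of $k$ and $t$.

*The left copies.* Let $F_t=F'_t+k\Theta_t$. Inductively, this integer table has row sums $N'_t+k\nu_t=N_t$, conditional mean $N_t(z)/q$, and image $N'_{t+1}+k\nu_{t+1}$. We check that it is nonnegative. For $t<t_0$ no rounding occurs, and $F_t(z,u)=kP^t(s,z)/q$. For $t\ge t_0$,
$$F_t(z,u)\ge\frac{k\pi_*/2-C}{q}-1-\frac{k\pi_*}{4q}\ge0,$$
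provided that $k\ge4(C+q)/\pi_*$.

*The samples.* Distribute samples among the left copies at $z$ in uniformly random order, giving $u$ to exactly $F_t(z,u)$ of them. Each copy receives $u$ with conditional probability $\mathbb E[F_t(z,u)]/N_t(z)=1/q$. Do the same on the right with $F'_t$.

The state of this process consists of $\min(t,t_0)$, the state of the delayed chain, the positions of the copies, and their latest samples. It is finite, and the transition probabilities are rational. So it is an ensemble. ∎

*Proof of Theorem 4.* Apply Lemmas 11, 12 and 7 in turn. Proposition 3 gives equality in the first part. ∎

## 5 The Obstruction from Irrational Angles

An eigenvector turns a product into a complex martingale. For the bound to be sharp, this martingale must keep a nearly constant direction. An irrational angle keeps rotating the set of directions that the copies can represent.

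Asynchrony complicates this argument. Copies at different times contribute at different scales, and large contributions may cancel. The next lemma handles all scales together.

**Lemma 13.** *Fix $\mu$ of irrational angle with $|\mu|<1$, a finite set $\Gamma\subset\mathbb C$, and integers $n,d\ge1$. There are $\kappa>0$ and $\varepsilon\in(0,1)$ with the following property.*

*Let $M^1,\dots,M^n$ be martingales on a probability tree of bounded depth. Suppose that at every node $M^j=\gamma_j\mu^{e_j}$, with $\gamma_j\in\Gamma$ and $e_j\in\mathbb Z$. Suppose also that each $e_j$ changes by at most $d$ along an edge, and is at most $d$ at the leaves. Then $M=\sum_jM^j$ satisfies*
$$\mathbb E|M_{\rm end}|\ge\kappa|M_0|^{1-\varepsilon}.$$

*Proof.* Assume $0\in\Gamma$, and write $r=|\mu|$. Let $S$ be the set of all sums $\sum_{j\le n}\gamma_j\mu^{e_j}$. It is countable, and $\mu S=S$.

*Step 1: the possible values.* We claim that $S$ is closed, and that for some $\delta>0$,
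$$\text{every nonzero sum with all }e_j\le E\text{ has modulus at least }\delta r^E. \tag{2}$$

Take a bounded sequence of sums. Pass to a subsequence on which the coefficients are constant, and each $e_j$ and each $e_j-e_l$ is constant or tends to $\pm\infty$. Group the indices whose differences are constant. Each group contributes $b\mu^e$, where $b$ is constant and $e$ is one of its exponents.

Every group with $e\to-\infty$ has $b=0$. Otherwise, the nonzero group of smallest exponent would dominate, and the sequence would be unbounded. Groups with $e\to+\infty$ vanish in the limit. So the subsequence converges to the sum of the terms with constant exponent, which lies in $S$. Hence $S$ is closed.

If all exponents are at most $0$, the same argument gives a constant subsequence. So nonzero sums of this kind cannot tend to zero. Scaling by $\mu^E$ gives (2).

*Step 2: separating scales.* Put $R_E=\frac23\delta r^{E+d}$. Choose an integer $G\ge1$ with $n\max_{\gamma\in\Gamma}|\gamma|\,r^{G-2d}\le\delta/3$, and put $L=r^{-nG}$.

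Fix an integer $\ell$ and a node. The $n+1$ open intervals $(E,E+G)$, for $E=\ell,\ell-G,\dots,\ell-nG$, are disjoint. So one of them contains no exponent. Using this $E$, split $M=M^{\rm big}+M^{\rm small}$, where the big terms have $e_j\le E$ and the small terms have $e_j\ge E+G$.

Keep the same split of the indices at the children. At the node and at each child, (2) and the choice of $G$ give $|M^{\rm small}|\le R_E/2$, and either $M^{\rm big}=0$ or $|M^{\rm big}|\ge3R_E/2$. Since $R_\ell\le R_E\le LR_\ell$, we obtain
$$2|M^{\rm small}|\le LR_\ell,\qquad M^{\rm big}\ne0\ \Rightarrow\ |M|\ge\max(R_\ell,\,2|M^{\rm small}|). \tag{3}$$

*Step 3: missing directions.* Let
$$K_\ell=\{\sigma\in S:R_\ell\le|\sigma|\le LR_\ell\}=\mu^\ell K_0 .$$
The set $K_0$ is compact and countable. Its arguments therefore miss an arc of length $4\eta$, for some $\eta\in(0,\pi/3]$. Since $\mu$ has irrational angle, there is $J$ such that any $J$ consecutive multiples of $\arg\mu$ come within $\eta$ of every point of the circle.

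Thus, given any direction, every block of $J$ consecutive integers contains an $\ell$ such that all of $K_\ell$ is at angle at least $\eta$ from that direction. Put $m=\delta r^{d+J}$, and choose $\varepsilon\in(0,1)$ with $(Lr^{-J})^\varepsilon\cos\eta\le1$.

*Step 4: crossing a block of scales.* Start at any node with $0<|M|\le m$, and call the current time $0$. By (2), this node is not a leaf. There are $J$ consecutive integers $\ell$ with
$$|M_0|<R_\ell\le r^{-J}|M_0| .$$
Choose one as in Step 3 for the direction $\omega=M_0/|M_0|$. Let $\tau\ge1$ be the first time that $|M|\ge R_\ell$ or a leaf is reached. Since $R_\ell\le\delta r^d$, fact (2) shows that $M_\tau=0$ or $|M_\tau|\ge R_\ell$.

Define $\widetilde M$ by starting at $M_0$ and, at each step before $\tau$, adding only the increments of the currently small terms. The split is chosen before the step, so $\widetilde M$ is a martingale. Before $\tau$, (3) forces $M^{\rm big}=0$, both for the new split and for the one inherited from the parent. By induction, $\widetilde M_t=M_t$ for $t<\tau$, and $\widetilde M_\tau=M^{\rm small}_\tau$ for the last split.

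Set $Y=|\widetilde M_\tau|$ if $M^{\rm big}_\tau=0$, and $Y=2|\widetilde M_\tau|$ otherwise. In the first case, $\widetilde M_\tau=M_\tau$ lies in $K_\ell\cup\{0\}$. Using (3) and $\cos\eta\ge\frac12$, we get in both cases
$$Y\le|M_\tau|,\qquad Y\le Lr^{-J}|M_0|,\qquad \operatorname{Re}(\bar\omega\widetilde M_\tau)\le Y\cos\eta .$$
Optional stopping gives $|M_0|\le\mathbb E[Y]\cos\eta$. Therefore
$$\mathbb E|M_\tau|^{1-\varepsilon}\ge\mathbb E[Y^{1-\varepsilon}]\ge\frac{\mathbb E[Y]}{(Lr^{-J}|M_0|)^{\varepsilon}}\ge|M_0|^{1-\varepsilon}. \tag{4}$$

*Step 5: induction.* We show that $\mathbb E[\,|M_{\rm end}|\mid v]\ge m^\varepsilon|M_v|^{1-\varepsilon}$ at every node $v$, by induction on height. This is trivial if $M_v=0$. It follows from convexity if $|M_v|>m$. In the remaining case, apply the induction hypothesis at time $\tau$, and then (4). ∎

*Proof of Theorem 5.* It suffices to treat each width $k$ separately. Normalize so that $\max|\varphi|=1$. By Lemma 8, at each node of the product's tree, copy $j$ has a state $X^j$ and a number $e_j$ of remaining steps. For the designated copies, put
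$$M^j=\pm\tfrac1k\,\varphi(X^j)\,\mu^{e_j},$$
with sign $+$ on the left and $-$ on the right. This value is unchanged when the copy waits. Its mean is unchanged when the copy advances, because $P\varphi=\mu\varphi$.

So Lemma 13 applies with $n=2k$ and $d=1$. We have $M_0=\mu^T(\varphi(s)-\varphi(s'))$ and $|M_{\rm end}|\le2D$. The theorem follows with $\rho=|\mu|^{1-\varepsilon}$. ∎

## 6 Application: A Walk on the Affine Plane

Our first example has a small exact product with no auxiliary copies. Let $q\ge3$ be prime, let $\Omega=\mathbb Z_q^2$, and define
$$f((a,b),u)=(u,\ au-b).$$
The walk can move from $(a,b)$ to $(a',b')$ exactly when $b+b'=aa'$, so it is symmetric. In two steps it can reach every point with a different first coordinate. Hence $P^4>0$, and the walk is ergodic. Take $s=(0,0)$ and $s'=(0,1)$.

**Theorem 14.** *There is an iterated product of width $q$ with $\mathsf B_T=\Delta_T=q^{-\lfloor T/2\rfloor}$ for all $T$. Every product of width $1$ has $\mathsf B_T\ge(1-1/q)^T$, and every product of width $k$ has $\mathsf B_T\ge1-kT/q$.*

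Since $1-1/q>q^{-1/2}$, ordinary products have the wrong rate. Exactness at $T=2$ requires $k\ge(q-1)/2$.

*Proof.* On each side, start with copy $0$ and add copies $j=1,\dots,q-1$ in turn. Give copy $j$ the sample $u_0+j$ if $x_j=x_0$, and $u_0$ otherwise. Then take the product of the two sides, using the same $u_0$ for both.

Suppose that all copies on one side are at $(0,b)$. After one step, they fill the row $\mathbb Z_q\times\{-b\}$. They now share a sample $u$, which takes $(a,-b)$ to $(u,au+b)$. If $u=0$, they all return to $(0,b)$. Otherwise they fill the column $\{u\}\times\mathbb Z_q$, whatever the value of $b$. From then on, both sides fill a common column at every step.

So $N_T=N'_T$ except with probability $q^{-\lfloor T/2\rfloor}$. In the exceptional case, they are two fixed vectors with disjoint supports. This computes both $\mathsf B_T$ and $\Delta_T$.

For the lower bounds, apply Lemma 8 and fix one left and one right copy. Say that they *meet* if they have the same state and the same number of remaining steps. A first meeting can arise only when both advance from equal times, or when one advances alone to catch up. Either kind of step reduces the larger number of remaining steps, so there are at most $T$ such steps.

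Each transition has probability $1/q$, and distinct states have at most one common successor. So each such step produces a meeting with conditional probability at most $1/q$. The final states therefore differ with probability at least $(1-1/q)^T\ge1-T/q$. Finally, $k(1-D)$ is at most the number of left–right pairs with equal final states, which has mean at most $k^2T/q$. ∎

## 7 Application: The Dynkin Process

In the Dynkin process [4, §4.2], a player starts in $\{1,\dots,10\}$ and takes uniform steps from $\{1,\dots,10\}$ until reaching or passing a target position. Consider the player's overshoot as the target moves forward one position at a time. It is a chain on $\{0,\dots,9\}$, with $q=10$ and
$$f(0,u)=u,\qquad f(z,u)=z-1\quad(z>0).$$
Time $T$ corresponds to target $T+1$. This chain is ergodic. It is also chainable, because $0$ precedes every state.

**Theorem 15.** *For this chain and any $s\ne s'$, we have $\Delta_T^{1/T}\to\lambda$. For every $\rho>\lambda$, some iterated product has $\mathsf B_T=O(\rho^T)$. For every $k$, there are $\kappa>0$ and $\rho>\lambda$ such that all products of width at most $k$ have $\mathsf B_T\ge\kappa\rho^T$.*

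*Proof.* Solving $P\varphi=\mu\varphi$ gives $\mu\neq0$ and, up to scale, $\varphi(z)=y^z$, where $y=1/\mu$ satisfies $y+\dots+y^{10}=10$. So the eigenvalues other than $1$ are the reciprocals of the roots of
$$g(y)=\frac{y^{11}-11y+10}{(y-1)^2}=y^9+2y^8+\dots+9y+10 .$$
The polynomial $g(1+y)=\sum_{j=2}^{11}\binom{11}{j}y^{j-2}$ is Eisenstein at $11$, so $g$ is irreducible.

The only real root of $g$ is $-R$, where $R$ is the positive solution of $R^{11}=11R+10$. Every other root satisfies $|y|^{11}=|11y-10|<11|y|+10$, and so $|y|<R$.

Suppose that a nonreal root $y$ has rational angle. Then $\bar y=\zeta y$ for a root of unity $\zeta\ne1$. A Galois automorphism sending $y$ to $-R$ sends $\bar y$ to a different root of modulus $R$, which is impossible. Hence all eight nonreal roots have irrational angle, and $\lambda_{\rm irr}=\lambda$.

For an eigenvalue of modulus $\lambda$, we have $|y|>1$, so $\varphi$ is injective. The three claims follow from (1), Theorem 4 and Theorem 5. ∎

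*Remark.* The lower bound also applies to products of the original program in [4], whose loop makes one jump per iteration. Lemma 8 holds for it with the same proof. For target $T+1$ and positions $x_j$, apply Lemma 13 to $M^j=\pm\mu^{T+1-x_j}/k$ with $d=10$.

## 8 Related Work

The logic and the use of products to bound convergence are due to Barthe et al. [4]. The closest precedent for iteration that we know applies coupling proofs to *independent* copies of a program, in order to prove independence [3]. Cartesian Hoare logic [17] reasons about many runs of a non-probabilistic program.

Other work strengthens the proof system. Gregersen et al. [11] add presampling tapes. Avanzini et al. [1] obtain completeness results for almost surely terminating programs using quantitative assertions. Sun, Kulicki and Jiang [18] prove relative completeness for pRHL judgments, using auxiliary judgments about the expectations of each program separately. We keep the original rules and characterize what their products achieve with boundedly many copies.

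Griffeath [12] constructs maximal couplings, which generally anticipate future steps. Burdzy and Kendall [9] study when a non-anticipating coupling of two copies attains the spectral rate, and give counterexamples. For diffusions, Banerjee and Kendall [2] show that non-anticipating maximal couplings force strong symmetry. Theorem 4 needs no geometric symmetry, because it uses more copies and matches them at the end. It does not conflict with the lower bound of Kumar and Ramesh [13] for causal couplings, which concerns two copies.

The algebraic ingredients of §4.1 come from positive realization theory. Theorem 1 is Soittola's, and Lemma 10 adapts the standard invariant-cone argument [6]. Berstel [7] showed that the dominant poles of a positive rational series have rational angle. Theorem 5 is an analogue for asynchronous, horizon-dependent products, whose bounds need not satisfy any linear recurrence.

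Correlating many copies is also a familiar simulation technique. Array-RQMC [14] uses it to improve empirical distributions, and Giles and Szpruch [10] use antithetic copies to get around a limit on pairwise strong approximation. Cancellation of signed walkers is used in quantum Monte Carlo [5]. Our estimate of rounding errors in Lemma 12 follows the analysis of discrete load balancing [15].

## 9 Conclusion and Future Directions

Applying ×pRHL to its own products strictly increases its power to bound convergence. For finite ergodic reversible chains with rational probabilities and one sample per step, finitely many copies recover the total variation distance at all times. For chainable chains, irrational angles are the only obstruction to the true rate.

These are results about expressiveness. The general construction uses the full transition matrix, so it does not give an efficient way to discover mixing bounds. It would be interesting to find the least exact width for natural families such as the Glauber dynamics. We also do not know whether chainability or the auxiliary copies can be removed from Theorem 4.
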